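\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{{\bm{\varepsilon}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dcov}{d_{\mathrm{cov}}}
\newcommand{\dW}[1]{d_{\mathrm{W},#1}}
\newcommand{\dgw}{d_{\mathrm{GW}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Pc}{\mathcal{P}_{\mathrm{cpt}}}
\newcommand{\Nb}{\mathcal{B}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{The Gaussian Transform Is Stable at Almost Every Radius}
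\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of the Gaussian transform (GT) of Jin, M\'emoli and Wan, an iterative
method that updates the distance on a dataset by comparing local covariance matrices. They
proved that a single application of GT is $\frac14$-H\"older for the
$\ell^\infty$-Wasserstein distance, provided both measures have bounded density and
controlled volume growth. We show that no regularity is needed once the neighborhood radius
is generic. For arbitrary compactly supported measures on $\R^m$, with outputs compared in
the Gromov--Wasserstein distance, we prove three results: (1) at almost every radius GT is
Lipschitz at the given measure, and at most radii the constant is $O(m^{3/2})$, whatever the
measure; (2) on average over the radius, a perturbation of size $\delta$ in the
$\ell^p$-Wasserstein distance has an effect of order $\delta^{p/2}$,
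$\delta\sqrt{\log(1/\delta)}$ or $\delta$, according as $p<2$, $p=2$ or $p>2$, and all three
orders are optimal; (3) after $k$ iterations with generic radii, GT is H\"older with every
exponent below $2^{-k}$, and $2^{-k}$ cannot be exceeded, already in the plane. Under the
original hypotheses and in the original uniform norm, our method raises the exponent from
$\frac14$ to $1$.
\end{abstract}

\section{Introduction}

Optimal transport makes it possible to compare two data points through the shapes of their
neighborhoods. This is the principle of the Wasserstein transform \cite{MSW19}. In
\cite{JMW20}, Jin, M\'emoli and Wan proposed a fast variant, the \emph{Gaussian transform}
(GT), in which the $\eps$-neighborhood of a point is summarized by its covariance matrix. GT
is applied repeatedly, and each round moves the points and updates their distances.

The main guarantee for GT is the stability theorem \cite[Theorem 3.1]{JMW20}. Its scope is
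limited in three ways. Both measures must have a bounded density and obey a volume growth
condition, which excludes point clouds and measures on curves or surfaces. The perturbation is
measured in $\dW{\infty}$, the strongest Wasserstein distance, and the exponent is $\frac14$.
Finally, only the initialization of the algorithm is covered. Later rounds use balls of a
data-dependent metric, and they can create atoms.

The source of the difficulty is that mass may cross the boundary of a ball. The usual remedies
are to assume that thin shells carry little mass, or to replace the ball by a Lipschitz
kernel. We keep the balls, allow all measures, and vary the radius instead. Our main
observation is that changes of the local covariance, in the Bures distance used by GT, are
controlled by the increments of one \emph{monotone submodular} set function: the trace of the
square root of a moment matrix. No lower bound on eigenvalues is involved. Monotonicity gives
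Lipschitz stability at almost every radius (Theorem~\ref{thm:generic}). Submodularity gives
the optimal averaged modulus for every $\dW{p}$ (Theorem~\ref{thm:average}).

We then determine the optimal H\"older exponent of every iterate of GT
(Theorems~\ref{thm:iter} and~\ref{thm:iter-sharp}). We know of no earlier stability estimate
for these iterates. Section~\ref{sec:examples} gives examples showing that the form of our
statements is forced. The proofs are in the supplementary material.

\section{Background}

\textbf{Optimal transport concepts.}
Let $\Pc$ be the set of compactly supported Borel probability measures on $\R^m$. For
$p\in[1,\infty]$, $\dW{p}(\alpha,\beta)$ is the minimum of $\norm{x-y}_{L^p(\pi)}$ over
couplings $\pi$ of $\alpha$ and $\beta$. Balls $B_\eps(x)$ are Euclidean and closed. For
Gaussian measures,
\[
\dW{2}^2\big(\mathcal N(x,A),\mathcal N(y,B)\big)=|x-y|^2+\dcov^2(A,B),\qquad
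\dcov^2(A,B)=\tr\big(A+B-2(A^{1/2}BA^{1/2})^{1/2}\big).
\]
The Bures distance $\dcov$ is a metric on positive semi-definite matrices. With $P,Q$ ranging
over square matrices, it satisfies \cite{BJL19}
\begin{equation}\label{eq:factor}
\dcov(A,B)=\min\{\norm{P-Q}_F:\ PP^{\mathrm T}=A,\ QQ^{\mathrm T}=B\}.
\end{equation}
For square integrable random vectors $V,V'$ on a common probability space,
\begin{equation}\label{eq:gelbrich}
\dcov(\operatorname{Cov}V,\operatorname{Cov}V')\le\norm{V-V'}_{L^2},\qquad
\dcov(\mathbb E\,VV^{\mathrm T},\mathbb E\,V'V'^{\mathrm T})\le\norm{V-V'}_{L^2}.
\end{equation}
The first inequality is due to Gelbrich \cite{Gel90}. The second follows on multiplying both
vectors by the same independent random sign.

\medskip\noindent\textbf{Gaussian transform.}
We fix $\lambda>0$ throughout. Let $\Sigma^{(\eps)}_\alpha(x)$ be the covariance matrix of
$\alpha$ conditioned on $B_\eps(x)$, or $0$ if this ball is $\alpha$-null. The following two
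definitions come from \cite{JMW20}, except that we let each round have its own radius.

\begin{definition}[GT distance]
Put $\gamma^{(\eps)}_\alpha(x)\coloneqq\mathcal N(x,\lambda\Sigma^{(\eps)}_\alpha(x))$ and
$d^{(\eps)}_\alpha(x,x')\coloneqq\dW{2}(\gamma^{(\eps)}_\alpha(x),\gamma^{(\eps)}_\alpha(x'))$.
The output of GT is $\G^\eps\alpha\coloneqq(\R^m,d^{(\eps)}_\alpha,\alpha)$.
\end{definition}

\begin{definition}[Iterative GT]\label{def:iter}
Let $\beps=(\eps_0,\dots,\eps_k)$ be a \emph{schedule} of positive radii. Label each point by
its initial position, and start from $z^0(x)=x$ and $\Sigma^0(x)=\Sigma_\alpha^{(\eps_0)}(x)$.
At every stage put
\[
\gamma^j(x)\coloneqq\mathcal N(z^j(x),\lambda\Sigma^j(x)),\qquad
d^j(x,x')\coloneqq\dW{2}(\gamma^j(x),\gamma^j(x')).
\]
For $j\ge1$ let $\Nb^j(x)\coloneqq\{x':d^{j-1}(x,x')\le\eps_j\}$. Under $\alpha$ conditioned
on $\Nb^j(x)$, let $z^j(x)$ be the mean of $z^{j-1}$, and then let $\Sigma^j(x)$ be the
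covariance of $z^j$. The output is $\G^\beps\alpha\coloneqq(\R^m,d^k,\alpha)$.
\end{definition}

Since the space of Gaussian measures is separable, $\alpha(\Nb^j(x))>0$ for $\alpha$-almost
every $x$. At the other labels we set $z^j=z^{j-1}$ and $\Sigma^j=0$. By Fubini's theorem all
these quantities are jointly Borel in the labels and the radii.

\medskip\noindent\textbf{Gromov--Wasserstein distance.}
Different measures may have different supports, so we compare outputs by the distance of
M\'emoli \cite{Mem11}:
\[
\dgw(\G^\beps\alpha,\G^\beps\beta)\coloneqq\frac12\inf_\pi\iint
\big|d^k_\alpha(x,x')-d^k_\beta(y,y')\big|\,\pi(dx\,dy)\,\pi(dx'dy'),
\]
where $\pi$ ranges over couplings. This quantity is continuous in
$(d^k_\alpha,d^k_\beta)\in L^1(\alpha\otimes\alpha)\times L^1(\beta\otimes\beta)$, hence
measurable in $\beps$. It is at least half the difference between the mean distances of the
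two outputs. For every coupling $\pi$, the triangle inequality gives
\begin{equation}\label{eq:gw-upper}
\dgw(\G^\beps\alpha,\G^\beps\beta)\le\int\dW{2}\big(\gamma^k_\alpha(x),\gamma^k_\beta(y)\big)\,\pi(dx\,dy).
\end{equation}
If $d^k_\alpha$ takes values in a finite set $F$ almost everywhere, then for all $y,y'$ the
definition gives
\begin{equation}\label{eq:gw-lower}
\dgw(\G^\beps\alpha,\G^\beps\beta)\ge\tfrac12\,\beta(\{y\})\,\beta(\{y'\})\,\dist\big(d^k_\beta(y,y'),F\big).
\end{equation}

\section{Stability of the Gaussian transform}

\textbf{Generic radii.}
In our first theorem the constant does not depend on the measures, on their diameters, or on
the scale $r$. The exceptional set is chosen before the perturbation.

\begin{theorem}[Lipschitz stability at almost every radius]\label{thm:generic}
Let $\alpha\in\Pc$, $r>0$ and $\theta\in(0,1)$. There is a set $E\subset[r,2r]$ of Lebesgue
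measure at most $\theta r$ such that, for every $\eps\in[r,2r]\setminus E$ and every
$\beta\in\Pc$,
\[
\dgw(\G^\eps\alpha,\G^\eps\beta)\le\Big(1+\frac{800\sqrt\lambda\,m^{3/2}}{\theta}\Big)\,\dW{\infty}(\alpha,\beta).
\]
In particular, $\G^\eps$ is Lipschitz at $\alpha$ for almost every $\eps>0$.
\end{theorem}

\noindent\textbf{Weaker distances.}
Perturbations that create outliers are small in $\dW{p}$ only for finite $p$. Given $r>0$,
define
\[
\Phi_p(\delta)\coloneqq
\begin{cases}
\frac{2}{2-p}\,r^{1-p/2}\,\delta^{p/2},&1\le p<2,\\[2pt]
\delta\,\big(1+\sqrt{\log^+(r/\delta)}\,\big),&p=2,\\[2pt]
\frac{p}{p-2}\,\delta,&2<p\le\infty,
\end{cases}
\]
with $\Phi_\infty(\delta)=\delta$ and $\Phi_p(0)=0$. Let
$\psi_\alpha(r)\coloneqq\inf_{x\in\supp\alpha}\alpha(B_r(x))$, and let $N_\alpha(r)$ be the
least number of sets of diameter at most $r$ that cover $\supp\alpha$. By compactness,
$\psi_\alpha(r)>0$ and $N_\alpha(r)<\infty$.

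\begin{theorem}[Stability on average over the radius]\label{thm:average}
Let $\alpha,\beta\in\Pc$, $r>0$, $p\in[1,\infty]$ and $\delta=\dW{p}(\alpha,\beta)$. Then
\begin{align}
\sup_{x,x'\in\supp\alpha}\ \frac1r\int_r^{2r}\big|d^{(\eps)}_\alpha(x,x')-d^{(\eps)}_\beta(x,x')\big|\,d\eps
&\le54\sqrt{\frac{\lambda m}{\psi_\alpha(r)}}\ \Phi_p(\delta),\label{eq:avg-point}\\
\frac1r\int_r^{2r}\dgw(\G^\eps\alpha,\G^\eps\beta)\,d\eps
&\le\delta+54\sqrt{\lambda m\,N_\alpha(r)}\ \Phi_p(\delta).\label{eq:avg-gw}
\end{align}
\end{theorem}

Both bounds have the optimal order as $\delta\to0$, for every $p$
(Proposition~\ref{prop:sharp}).

\medskip\noindent\textbf{Comparison with earlier results.}
Theorem 3.1 of \cite{JMW20} concerns two measures with the same compact support, of diameter
at most $D$. Each must have density at most $c$ and satisfy
$\alpha(B_{r_1}(x))/\alpha(B_{r_2}(x))\le(r_1/r_2)^\Lambda$ for $r_1\ge r_2>0$ and $x$ in the
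support. The conclusion is a bound of order $\dW{\infty}(\alpha,\beta)^{1/4}$, in the uniform
norm and at every radius. The pointwise estimate behind Theorem~\ref{thm:generic} also
improves that statement as it stands.

\begin{corollary}[Bounded densities]\label{cor:density}
Let $\alpha\in\Pc$ have density at most $c$, let $\eps>0$, and let
$0<\psi\le\psi_\alpha(\eps/2)$. There is $C=C(m,c,\eps,\psi)$ such that, for every
$\beta\in\Pc$,
\[
\sup_{x,x'\in\supp\alpha}\big|d^{(\eps)}_\alpha(x,x')-d^{(\eps)}_\beta(x,x')\big|\le C\sqrt\lambda\ \dW{\infty}(\alpha,\beta).
\]
Under the hypotheses of \cite{JMW20} one may take $\psi=\min(1,(\eps/2D)^\Lambda)$.
\end{corollary}

The other results for ball neighborhoods that we know also restrict the measures. A volume
growth condition is used in \cite{MSW19} and in the expanded account \cite{JMSW}. Local
covariances are controlled in the Frobenius norm under a density bound in \cite{MMM20}, and
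under hypotheses modeled on immersed manifolds in \cite{Tin19}. Near singular matrices, passing
from the Frobenius norm to $\dcov$ costs a square root. Arbitrary measures have been treated
with Lipschitz kernels in place of balls \cite{MMM20,JMSW}; see also \cite{MP26}. For GT with
a smooth positive kernel, \cite{JMW20} obtains the order $\dW{1}^{1/2}$. The case $p=1$ of
Theorem~\ref{thm:average} reaches that order without smoothing.

Several of our tools are borrowed. Submodularity of spectral functions is known from
experimental design \cite{Sag10}; see also \cite{FG10}. Choosing a radius at random and paying
the logarithm of a volume ratio is a standard device for metric partitions \cite{FRT04}.
Finding balls with thin boundaries through a maximal inequality is standard in non-doubling
harmonic analysis \cite{Tol14}.

\section{Stability of iterative GT}

A \emph{box} is a product $Q=I_0\times\dots\times I_k$ of nondegenerate compact intervals in
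$(0,\infty)$, with $I_0=[r,2r]$ for some $r>0$.

\begin{theorem}[Stability of all iterates]\label{thm:iter}
Let $k\ge1$.
\begin{enumerate}
\item For every box $Q$ and $D>0$ there is $C=C(m,\lambda,D,Q)$ such that, for all
$p\in[1,\infty]$ and all $\alpha,\beta\in\Pc$ supported in $B_D(0)$,
\[
\int_Q\dgw(\G^\beps\alpha,\G^\beps\beta)\,d\beps\le C\,\Phi_p\big(\dW{p}(\alpha,\beta)\big)^{2^{-k}}.
\]
\item For every $\alpha\in\Pc$ and almost every $\beps\in(0,\infty)^{k+1}$,
\[
\sup_{\beta:\ \dW{\infty}(\alpha,\beta)\le t}\dgw(\G^\beps\alpha,\G^\beps\beta)=O\big(t^{2^{-k}}\log(1/t)\big)\qquad(t\to0).
\]
\end{enumerate}
\end{theorem}

The exponent really can halve at each round. A set of mass $t$ that leaves a line creates a
transverse standard deviation of order $\sqrt t$. In the next round this shifts the boundary
of a GT ball by $\sqrt t$, and so affects a set of mass $\sqrt t$. We arrange for this to
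happen $k$ times in a row.

\begin{theorem}[The exponent $2^{-k}$ is optimal]\label{thm:iter-sharp}
Let $m\ge2$ and $k\ge1$. There are $\alpha\in\Pc$, a box $Q$, a constant $c>0$ and measures
$\beta_t$ with $\dW{\infty}(\alpha,\beta_t)\le t$ such that
\[
\liminf_{t\to0}\ t^{-2^{-k}}\,\dgw(\G^\beps\alpha,\G^\beps\beta_t)\ge c\qquad\text{for every }\beps\in Q.
\]
\end{theorem}

Thus part 2 of Theorem~\ref{thm:iter} is optimal up to the logarithm. By Fatou's lemma and
$\dW{p}\le\dW{\infty}$, part 1 has the optimal order for every $p>2$.

\section{Examples}\label{sec:examples}

The examples below lie on a line, so they exist in every dimension.

\medskip\noindent\textbf{Optimality of the modulus.}
One measure with four atoms exhibits all three regimes of $\Phi_p$.

\begin{proposition}\label{prop:sharp}
Let $r=1$. There is $\alpha\in\Pc$ such that, for all $p\in[1,\infty]$ and $\delta\in(0,1)$,
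some $\beta$ with $\dW{p}(\alpha,\beta)\le\delta$ makes the left sides of
\eqref{eq:avg-point} and \eqref{eq:avg-gw} at least $c\,\Phi_p(\delta)$, where
$c=c(\lambda,p)>0$.
\end{proposition}

\noindent\textbf{Exceptional radii exist.}
Let $\alpha$ be uniform on $\{0,1,5\}$ and let $\eps=1$. The local variances are
$\frac14,\frac14,0$. If the middle atom moves to $1+t$, with $t>0$ small, they all vanish. The
mean GT distance therefore jumps, and $\G^\eps$ is discontinuous at $\alpha$.

\medskip\noindent\textbf{The uniform norm needs a hypothesis.}
Let $\alpha=\frac12\delta_0+\frac12\mathrm{Unif}[-10,10]$, and obtain $\beta$ by moving the
atom to $-t<0$. For $\eps\in[1,2]$ take $x=\eps$ and $x'=5$. Three of the four local variances
equal $\eps^2/3$. The fourth is $\Sigma_\alpha^{(\eps)}(x)=(1-w)(\frac13+w)\eps^2\le\frac29\eps^2$,
where $w=10/(10+\eps)$. Hence $\|d_\alpha^{(\eps)}-d_\beta^{(\eps)}\|_\infty$ is bounded
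below, uniformly in $t$ and $\eps$. So the supremum in \eqref{eq:avg-point} cannot be moved
inside the integral, and $\dgw$ cannot be replaced by the uniform norm in
Theorem~\ref{thm:generic}.

\medskip\noindent\textbf{Reusing a radius.}
The experiments of \cite{JMW20} use one radius for all rounds by default. For such schedules,
choosing the radius generically is not enough.

\begin{proposition}\label{prop:common}
There are $\alpha\in\Pc$, a nonempty open interval $I$ and measures $\beta_t$ with
$\dW{\infty}(\alpha,\beta_t)\le t$ such that
$\liminf_{t\to0}\dgw(\G^{(\eps,\eps)}\alpha,\G^{(\eps,\eps)}\beta_t)\ge\frac15$ for every
$\eps\in I$.
\end{proposition}

\section{Discussion}

GT with ball neighborhoods is almost surely stable at any compactly supported measure,
including any point cloud, if the radius of each round is drawn independently from an interval.
The initialization is then Lipschitz, and in the worst case each further round halves the
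exponent. Some questions remain open. We do not know whether the power $m^{3/2}$ in
Theorem~\ref{thm:generic} is optimal, or whether the logarithm in Theorem~\ref{thm:iter} can
be removed. Our lower bound for the iterates does not settle the cases $m=1$ and $p\le2$.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs of the stability theorems}

\subsection{Preliminary lemmas}

Let $(\Omega,\pi)$ be a probability space, let $\rho>0$, and let $U:\Omega\to\R^m$ be
measurable with $|U|\le\rho$. Write $\hat U\coloneqq(\rho,U)\in\R^{m+1}$. For a measurable
set $A$, put
\[
M_U(A)\coloneqq\int_A\hat U\hat U^{\mathrm T}d\pi,\qquad f_U(A)\coloneqq\tr\big(M_U(A)^{1/2}\big).
\]
Let $\Sigma_U(A)$ be the covariance of $U$ conditioned on $A$, or $0$ if $\pi(A)=0$. Since
$\rho^2\pi(A)\le\tr M_U(A)\le2\rho^2\pi(A)$ and $m+1\le2m$, we have
\begin{equation}\label{eq:size}
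\rho\sqrt{\pi(A)}\le f_U(A)\le2\rho\sqrt{m\,\pi(A)}.
\end{equation}

\begin{lemma}\label{lm:lift}
If $|U|,|U'|\le\rho$ and $\pi(A)>0$, then for every measurable $A'$,
\[
\dcov\big(\Sigma_U(A),\Sigma_{U'}(A')\big)\le\sqrt{5/\pi(A)}\ \dcov\big(M_U(A),M_{U'}(A')\big).
\]
\end{lemma}

\begin{proof}
If $\pi(A')=0$, the left side is at most $\rho$ and the right side is at least $\sqrt5\rho$.
Otherwise take optimal factors $\hat P,\hat P'$ of $M_U(A),M_{U'}(A')$ in \eqref{eq:factor}.
Let $u^{\mathrm T}$ be the first row of $\hat P$, let $P$ consist of the other rows, and let
$\Pi$ be the orthogonal projection onto $u^\perp$. Define $u',P',\Pi'$ likewise. Then
\[
|u|^2=\rho^2\pi(A),\qquad Pu=\rho\int_AU\,d\pi,\qquad PP^{\mathrm T}=\int_AUU^{\mathrm T}d\pi .
\]
Hence $\norm P_F\le|u|$, and $H\coloneqq\rho P\Pi/|u|$ satisfies
$HH^{\mathrm T}=\Sigma_U(A)$. The same holds with primes. Using $\norm{P'}_F\le|u'|$, we get
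\[
\norm{\frac P{|u|}-\frac{P'}{|u'|}}_F\le\frac{\norm{P-P'}_F+|u-u'|}{|u|},\qquad
\norm{\Pi-\Pi'}_{\mathrm{op}}=\sin\angle(u,u')\le\frac{|u-u'|}{|u|}.
\]
Therefore
$\norm{H-H'}_F\le\frac\rho{|u|}\big(\norm{P-P'}_F+2|u-u'|\big)\le\sqrt{5/\pi(A)}\,\|\hat P-\hat P'\|_F$.
Apply \eqref{eq:gelbrich} to $HZ$ and $H'Z$, where $Z$ is a standard Gaussian vector.
\end{proof}

\begin{lemma}\label{lm:sub}
The set function $f_U$ is monotone and submodular. If $A^-\subset A\cap A'$ and
$A\cup A'\subset A^+$, then
\[
\dcov\big(M_U(A),M_U(A')\big)\le f_U(A^+)-f_U(A^-).
\]
\end{lemma}

\begin{proof}
The square root is operator monotone \cite[Chapter V]{Bha97}, so $f_U$ is monotone. For the
same reason $T\coloneqq M_U(A)^{1/2}-M_U(A')^{1/2}$ and
$K\coloneqq M_U(A^+)^{1/2}-M_U(A^-)^{1/2}$ satisfy $-K\preceq T\preceq K$. In an orthonormal
eigenbasis $(v_i)$ of $T$,
\[
\norm T_F\le\sum_i|v_i^{\mathrm T}Tv_i|\le\tr K .
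\]
Together with \eqref{eq:factor}, this proves the inequality in the statement.

Submodularity is in \cite{Sag10}, and we recall the argument. For $P\succ0$ and $C\succeq0$,
\begin{equation}\label{eq:derivative}
\tr(P+C)^{1/2}-\tr P^{1/2}=\frac12\int_0^1\tr\big((P+sC)^{-1/2}C\big)\,ds .
\end{equation}
The right side does not increase when $P$ increases in the order $\preceq$. By continuity the
left side has this property for all $P\succeq0$. Take $C=M_U(A\setminus A')$, and compare
$P=M_U(A')$ with $P=M_U(A\cap A')$. This gives
$f_U(A\cup A')-f_U(A')\le f_U(A)-f_U(A\cap A')$.
\end{proof}

We use Choquet's subadditivity theorem \cite[Chapter 6]{Den94} in the following form. Let $f$
be a finite, monotone, submodular function on a $\sigma$-algebra, with $f(\emptyset)=0$. Then
\[
\mathcal I_f(g)\coloneqq\int_0^\infty f(\{g>s\})\,ds=\int_0^\infty f(\{g\ge s\})\,ds
\]
satisfies $\mathcal I_f(g+h)\le\mathcal I_f(g)+\mathcal I_f(h)$ for bounded measurable
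$g,h\ge0$. We also need a standard covering bound.

\begin{lemma}\label{lm:cover}
Let $\mu$ be a Borel probability measure on a separable metric space. If a Borel set $S$ is
covered by $N$ sets of diameter at most $r$, then $\int_S\mu(B_r(x))^{-1}\mu(dx)\le N$.
\end{lemma}

\begin{proof}
Partition $S$ into at most $N$ Borel sets $S_i$ of diameter at most $r$. On $S_i$ we have
$\mu(B_r(x))\ge\mu(S_i)$, so each $S_i$ contributes at most $1$.
\end{proof}

In the rest of this section $\pi$ is a coupling of $\alpha$ and $\beta$, $\Omega$ is its
support, and $X,Y:\Omega\to\R^m$ are the two coordinates.

\subsection{Generic radii (proofs of Theorem~\ref{thm:generic} and Corollary~\ref{cor:density})}

Fix $r>0$ and let $\rho=3r$. For $x\in\supp\alpha$ and $0<s\le\rho$, put
\[
M_x(s)\coloneqq\int_{B_s(x)}(\rho,z-x)(\rho,z-x)^{\mathrm T}\alpha(dz),\qquad
F_x(s)\coloneqq\tr\big(M_x(s)^{1/2}\big),
\]
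and let $V(s)\coloneqq\int\log F_x(s)\,\alpha(dx)$. These functions are nondecreasing in $s$
and do not involve $\beta$. By \eqref{eq:size} and $\psi_\alpha(s)>0$, the function $V$ is
finite.

\begin{lemma}\label{lm:point}
Let $\eps\in[r,2r]$ and $\dW{\infty}(\alpha,\beta)\le t\le r/4$. If $x\in\supp\alpha$ and
$|x-y|\le t$, then
\[
\dcov\big(\Sigma^{(\eps)}_\alpha(x),\Sigma^{(\eps)}_\beta(y)\big)\le t+27\,r\sqrt m\,\log\frac{F_x(\eps+2t)}{F_x(\eps-2t)}.
\]
\end{lemma}

\begin{proof}
Choose $\pi$ with $|X-Y|\le t$ on $\Omega$. Let $U$ be the nearest point projection of $X-x$
onto $B_\rho(0)$, and put
\[
A=\{|X-x|\le\eps\},\qquad A'=\{|Y-y|\le\eps\},\qquad A^\pm=\{|X-x|\le\eps\pm2t\}.
\]
Both $A$ and $A'$ lie between $A^-$ and $A^+$, and $\pi(A^-)>0$. On $A^+$ we have $U=X-x$.
Thus $\Sigma_U(A)=\Sigma^{(\eps)}_\alpha(x)$ and $f^\pm\coloneqq f_U(A^\pm)=F_x(\eps\pm2t)$.
Applying \eqref{eq:gelbrich} to $X,Y$ conditioned on $A'$ gives
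$\dcov(\Sigma_U(A'),\Sigma^{(\eps)}_\beta(y))\le t$.

Now compare $\Sigma_U(A^+)$ with each of $\Sigma_U(A)$ and $\Sigma_U(A')$. By
Lemmas~\ref{lm:lift} and~\ref{lm:sub}, and then \eqref{eq:size},
\[
\dcov\big(\Sigma_U(A),\Sigma_U(A')\big)\le2\sqrt5\,\frac{f^+-f^-}{\sqrt{\pi(A^+)}}
\le4\rho\sqrt{5m}\,\frac{f^+-f^-}{f^+}\le27\,r\sqrt m\,\log\frac{f^+}{f^-}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:growth}
For every $\alpha\in\Pc$ we have $V(5r/2)-V(r/2)\le7m/3$.
\end{lemma}

\begin{proof}
By the volume argument, a ball of radius $5r/2$ is covered by at most $21^m$ balls of radius
$r/4$. Fubini's theorem and Lemma~\ref{lm:cover} give
\[
\int\frac{\alpha(B_{5r/2}(x))}{\alpha(B_{r/2}(x))}\,\alpha(dx)
=\int\!\!\int_{B_{5r/2}(z)}\frac{\alpha(dx)}{\alpha(B_{r/2}(x))}\,\alpha(dz)\le21^m .
\]
By \eqref{eq:size} and Jensen's inequality,
$V(5r/2)-V(r/2)\le\log(2\sqrt m)+\frac m2\log21$. This is at most
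$m(\log2+\frac12\log21)\le7m/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For $\eps\in[r,2r]$ put
\[
V^*(\eps)\coloneqq\sup_{0<h\le r/2}\frac{V(\eps+h)-V(\eps-h)}{2h}.
\]
This is at most the Hardy--Littlewood maximal function of the Stieltjes measure $\nu$ of $V$
on $(r/2,5r/2]$. That maximal function exceeds $K$ on a set of measure at most
$3\nu(\R)/K$ \cite[Theorem 7.4]{Rud87}. By Lemma~\ref{lm:growth}, we therefore have
$V^*\le7m/(\theta r)$ outside a set $E$ of measure at most $\theta r$.

Let $\eps\notin E$ and $t=\dW{\infty}(\alpha,\beta)$, and use an optimal coupling in
\eqref{eq:gw-upper}. If $t\le r/4$, Lemma~\ref{lm:point} gives
\[
\dgw(\G^\eps\alpha,\G^\eps\beta)\le t+\sqrt\lambda\,\big(t+27r\sqrt m\cdot4t\,V^*(\eps)\big)
\le t+\sqrt\lambda\,\Big(1+\frac{756\,m^{3/2}}\theta\Big)t .
\]
If $t>r/4$, note that every local covariance has trace at most $\eps^2$. Any two of them are
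thus within Bures distance $\sqrt2\,\eps\le12t$, and the bound holds again. The last assertion
follows by letting $\theta\to0$ and taking $r=2^n$, $n\in\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Take $r=\eps$ and $x\in\supp\alpha$. We first bound $M_x(\eps/2)$ from below. Given a unit
vector $(s,u)\in\R\times\R^m$, let $\ell(z)=s\rho+\langle u,z-x\rangle$. If $|u|\le\frac12$,
then $|\ell|\ge\eps$ on $B_{\eps/2}(x)$. Otherwise $\{|\ell|\le h\}$ is a slab of width at
most $4h$, and its intersection with $B_{\eps/2}(x)$ has mass at most $4hc\,\eps^{m-1}$. Choose
$h$ so that this number is $\psi/2$. In both cases
\[
\int_{B_{\eps/2}(x)}\ell^2\,d\alpha\ge\kappa\coloneqq\min(\eps^2\psi,\,h^2\psi/2),
\]
so $M_x(\eps/2)\succeq\kappa I$.

Let $t=\dW{\infty}(\alpha,\beta)$. If $t\le\eps/4$, then \eqref{eq:derivative} and the density
bound give
\[
F_x(\eps+2t)-F_x(\eps-2t)\le\rho^2\kappa^{-1/2}\,\alpha\big(B_{\eps+2t}(x)\setminus B_{\eps-2t}(x)\big)\le C't .
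\]
Also $F_x(\eps-2t)\ge\rho\sqrt\psi$. Lemma~\ref{lm:point} with $y=x$ now yields
$\dcov(\Sigma_\alpha^{(\eps)}(x),\Sigma_\beta^{(\eps)}(x))\le C''t$, where $C'$ and $C''$
depend only on $m,c,\eps,\psi$. If $t>\eps/4$, this distance is at most $\sqrt2\,\eps\le6t$.
We conclude by the triangle inequality for $\dW{2}$, which gives
\begin{equation}\label{eq:triangle}
\big|d^{(\eps)}_\alpha(x,x')-d^{(\eps)}_\beta(x,x')\big|
\le\sqrt\lambda\sum_{z\in\{x,x'\}}\dcov\big(\Sigma_\alpha^{(\eps)}(z),\Sigma_\beta^{(\eps)}(z)\big).
\end{equation}
\end{proof}

\subsection{Averaging over the radius (proof of Theorem~\ref{thm:average})}

Let $\pi$ be optimal for $\dW{p}(\alpha,\beta)=\delta$, and put
$J\coloneqq\int_0^r\pi(|X-Y|>s)^{1/2}\,ds$.

\begin{lemma}\label{lm:J}
We have $J\le\Phi_p(\delta)$.
\end{lemma}

\begin{proof}
The cases $p=\infty$ and $\delta=0$ are clear. For finite $p\ne2$, integrate the bound
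$\pi(|X-Y|>s)^{1/2}\le\min(1,(\delta/s)^{p/2})$. Let $p=2$. If $\delta\ge r$, then
$J\le r\le\delta$. Otherwise the Cauchy--Schwarz inequality gives
\[
J\le\delta+\Big(\int_\delta^rs\,\pi(|X-Y|>s)\,ds\Big)^{1/2}\Big(\int_\delta^r\frac{ds}s\Big)^{1/2}
\le\delta+\delta\sqrt{\log(r/\delta)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:avg}
For $x\in\supp\alpha$ and $y\in\R^m$,
\[
\frac1r\int_r^{2r}\dcov\big(\Sigma^{(\eps)}_\alpha(x),\Sigma^{(\eps)}_\beta(y)\big)\,d\eps
\le27\sqrt{\frac m{\alpha(B_r(x))}}\ \big(J+\min(|x-y|,r)\big).
\]
\end{lemma}

\begin{proof}
In this proof $\rho=2r$. Let $U$ and $U'$ be the nearest point projections of $X-x$ and $Y-y$
onto $B_\rho(0)$. Then $\Delta\coloneqq|U-U'|\le\min(|X-Y|+|x-y|,\,4r)$, so
\[
J'\coloneqq\int_0^r\pi(\Delta>s)^{1/2}ds\le J+\min(|x-y|,r).
\]
Minkowski's inequality, applied to $\Delta=\int_0^{4r}\mathbf 1_{\{\Delta>s\}}\,ds$, gives
$\norm\Delta_{L^2}\le4J'$.

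For $\eps<\rho$ put $A_\eps=\{|U|\le\eps\}$ and $A'_\eps=\{|U'|\le\eps\}$. The two covariances
in the statement are $\Sigma_U(A_\eps)$ and $\Sigma_{U'}(A'_\eps)$. By \eqref{eq:gelbrich},
$\dcov(M_U(A'_\eps),M_{U'}(A'_\eps))\le\norm\Delta_{L^2}$. So for $r\le\eps<2r$,
Lemmas~\ref{lm:lift} and~\ref{lm:sub} bound the integrand by
\[
\sqrt{5/\alpha(B_r(x))}\ \big(f_U(A_\eps\cup A'_\eps)-f_U(A_\eps\cap A'_\eps)+4J'\big).
\]
Let $g^+=\rho-\min(|U|,|U'|)$ and $g^-=\rho-\max(|U|,|U'|)$. Then
$A_\eps\cup A'_\eps=\{g^+\ge\rho-\eps\}$ and $A_\eps\cap A'_\eps=\{g^-\ge\rho-\eps\}$.
Moreover $0\le g^+-g^-\le\min(\Delta,\rho)$. Choquet's theorem and \eqref{eq:size} give
\begin{align*}
\int_0^\rho\big(f_U(A_\eps\cup A'_\eps)-f_U(A_\eps\cap A'_\eps)\big)\,d\eps
&=\mathcal I_{f_U}(g^+)-\mathcal I_{f_U}(g^-)\le\mathcal I_{f_U}(g^+-g^-)\\
&\le2\rho\sqrt m\int_0^{2r}\pi(\Delta>s)^{1/2}ds\le8r\sqrt m\,J'.
\end{align*}
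The integrand on the left is nonnegative, and $\sqrt5\,(8\sqrt m+4)\le27\sqrt m$. The lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Inequality \eqref{eq:avg-point} follows from \eqref{eq:triangle}, Lemma~\ref{lm:J}, and
Lemma~\ref{lm:avg} with $y=x$.

Next integrate Lemma~\ref{lm:avg} against $\pi(dx\,dy)$ and apply the Cauchy--Schwarz
inequality. Lemma~\ref{lm:cover} gives $\int\alpha(B_r(x))^{-1}\alpha(dx)\le N_\alpha(r)$, and
Minkowski's inequality gives $\norm{\min(|X-Y|,r)}_{L^2}\le J$. Hence
\begin{equation}\label{eq:start}
\frac1r\int_r^{2r}\!\!\int\dW{2}\big(\gamma_\alpha^{(\eps)}(X),\gamma_\beta^{(\eps)}(Y)\big)\,d\pi\,d\eps
\le\delta+54\sqrt{\lambda m\,N_\alpha(r)}\ \Phi_p(\delta).
\end{equation}
By \eqref{eq:gw-upper}, this implies \eqref{eq:avg-gw}.
\end{proof}

\subsection{Iteration (proof of Theorem~\ref{thm:iter})}

Let $\alpha,\beta$ be supported in $B_D(0)$, and fix a box $Q$. We view the quantities of
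Definition~\ref{def:iter} for $\alpha$ as functions on $\Omega$ through $X$. We view those for
$\beta$ through $Y$, and mark them with a tilde. All positions remain in $B_D(0)$. A bar
denotes the integral against $\pi$.

\begin{lemma}[One round]\label{lm:round}
Fix $j\ge1$ and $\eps_0,\dots,\eps_{j-1}$. Suppose that
$\dW{2}(\gamma^{j-1},\tilde\gamma^{j-1})\le e$ almost everywhere, with $e\in L^1(\pi)$. For
$\eps_j\in I_j$ define
\begin{align*}
v(\omega)&\coloneqq\pi(\Nb^j(\omega)),&
\eta(\omega)&\coloneqq\pi\big\{\omega':|d^{j-1}(\omega,\omega')-\eps_j|\le e(\omega)+e(\omega')\big\},\\
q(\omega)&\coloneqq\frac{2D\,(\bar e+2D\eta(\omega))}{v(\omega)},&
e_+(\omega)&\coloneqq\Big[q(\omega)+\frac{5\lambda}{v(\omega)}\Big(\int_{\Nb^j(\omega)}q\,d\pi+2D^2\eta(\omega)\Big)\Big]^{1/2}.
\end{align*}
Then $\dW{2}(\gamma^j,\tilde\gamma^j)\le e_+$ almost everywhere, and
$\int_{I_j}(\bar e_+)^2\,d\eps_j\le C\bar e$ with $C=C(m,\lambda,D,I_j)$.
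\end{lemma}

\begin{proof}
Fix $\omega$ outside a null set, and write $B=\Nb^j(\omega)$ and $\tilde B=\tilde\Nb^j(\omega)$.
For almost every $\omega'$ we have
$|d^{j-1}(\omega,\omega')-\tilde d^{j-1}(\omega,\omega')|\le e(\omega)+e(\omega')$. Hence
$\pi(B\triangle\tilde B)\le\eta(\omega)$. Now
\[
v(\omega)\big(z^j(\omega)-\tilde z^j(\omega)\big)
=\int_B(z^{j-1}-\tilde z^{j-1})\,d\pi+\int_B\big(\tilde z^{j-1}-\tilde z^j(\omega)\big)\,d\pi .
\]
The first integral has norm at most $\bar e$. The second would vanish if taken over
$\tilde B$, so it has norm at most $2D\eta(\omega)$. As $|z^j-\tilde z^j|\le2D$, we obtain
$|z^j-\tilde z^j|^2\le q$ almost everywhere.

Apply Lemma~\ref{lm:lift} with $\rho=D$, $U=z^j$ and $U'=\tilde z^j$. Then apply
\eqref{eq:gelbrich} to $\hat U\mathbf 1_B$ and $\hat U'\mathbf 1_{\tilde B}$. This gives
\[
\dcov^2\big(\Sigma^j(\omega),\tilde\Sigma^j(\omega)\big)\le\frac5{v(\omega)}\Big(\int_Bq\,d\pi+2D^2\eta(\omega)\Big),
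\]
which proves the first claim.

The Gaussians $\mathcal N(z,\lambda\Sigma)$ with $|z|\le D$ and $\tr\Sigma\le D^2$ form a
compact set. Cover it by $N$ sets of diameter at most $\min I_j$. Lemma~\ref{lm:cover}, applied
to the law of $\gamma^{j-1}$, gives $\int v^{-1}d\pi\le N$. The relation
$\omega'\in\Nb^j(\omega)$ is symmetric, so
$\int\!\int_{\Nb^j(\omega)}q\,d\pi\,\pi(d\omega)=\int vq\,d\pi$. By the Cauchy--Schwarz
inequality,
\[
(\bar e_+)^2\le N\int v\,e_+^2\,d\pi
=N\big[(1+5\lambda)(2D\bar e+4D^2\bar\eta)+10\lambda D^2\bar\eta\big].
\]
Neither $d^{j-1}$ nor $e$ depends on $\eps_j$. Fubini's theorem therefore gives
$\int_{I_j}\bar\eta\,d\eps_j\le4\bar e$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Let $\mathbb E$ denote the average over $Q$. Start from a jointly measurable bound $e_0$ for
$\dW{2}(\gamma^0,\tilde\gamma^0)$ that depends on $\beps$ only through $\eps_0$. Define
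$e_j\coloneqq(e_{j-1})_+$. By Lemma~\ref{lm:round},
$(\mathbb E\,\bar e_j)^2\le\mathbb E[(\bar e_j)^2]\le C\,\mathbb E\,\bar e_{j-1}$. With
\eqref{eq:gw-upper}, this yields
\begin{equation}\label{eq:chain}
\dgw(\G^\beps\alpha,\G^\beps\beta)\le\bar e_k,\qquad
\mathbb E[(\bar e_k)^2]\le C\,(\mathbb E\,\bar e_0)^{2^{1-k}}.
\end{equation}

For part 1, take $\pi$ optimal for $\delta=\dW{p}(\alpha,\beta)$ and
$e_0=\dW{2}(\gamma^0,\tilde\gamma^0)$. Since $\delta\le2D$, we have
$\delta\le\max(1,2D/r)\,\Phi_p(\delta)$. So \eqref{eq:start} gives
$\mathbb E\,\bar e_0\le C\Phi_p(\delta)$, and \eqref{eq:chain} proves the claim.

For part 2, choose $D$ with $\supp\alpha\subset B_{D-1}(0)$, and let $t\le\min(1,r/4)$. Put
\[
e_{0,t}\coloneqq t+\sqrt\lambda\,\Big(t+27\,r\sqrt m\,\log\frac{F_X(\eps_0+2t)}{F_X(\eps_0-2t)}\Big).
\]
By Lemma~\ref{lm:point}, this is a valid initial bound for every $\beta$ with
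$\dW{\infty}(\alpha,\beta)\le t$, with $\pi$ optimal. It is a function of $X$ alone. The
formulas in Lemma~\ref{lm:round} preserve this property and do not otherwise involve $\beta$.
So one number $\bar e_{k,t}(\beps)$ bounds the supremum over all such $\beta$.

Since $V$ is monotone, Lemma~\ref{lm:growth} gives
$\int_r^{2r}(V(\eps+2t)-V(\eps-2t))\,d\eps\le4t\cdot7m/3$. Thus
$\mathbb E\,\bar e_{0,t}\le Ct$. Let $t_n=2^{-n}$, for large $n$. By \eqref{eq:chain}, the series
\[
\sum_n n^{-2}\,t_n^{-2^{1-k}}\,(\bar e_{k,t_n})^2
\]
has finite mean. Hence $\bar e_{k,t_n}=O(n\,t_n^{2^{-k}})$ for almost every $\beps\in Q$. The
supremum in the theorem is monotone in $t$, so the bound extends to all small $t$. Finally,
countably many boxes cover $(0,\infty)^{k+1}$.
\end{proof}

\section{Details about the lower bounds}

\subsection{One application (proof of Proposition~\ref{prop:sharp})}

\begin{proof}
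Let $\alpha=a(\delta_{-4}+\delta_{-3}+\delta_0)+w\delta_2$, where $3a+w=1$ and $w>0$ is small.
Obtain $\beta$ by replacing $\delta_2$ with the law of $2-\xi$, where $\xi$ is a random
variable in $[0,1]$. Then $\dW{p}(\alpha,\beta)\le\norm\xi_{L^p}$.

Let $\eps\in[1,2)$. The local variances of $\alpha$ at its atoms are $\frac14,\frac14,0,0$.
So on $\supp\alpha$ the distance $d^{(\eps)}_\alpha$ takes values in a finite set $F$ that
depends only on $\lambda$. The local variance of $\beta$ at $-3$ is $\frac14$. Its local
variance $\sigma^2$ at $0$ satisfies
\[
aw\,\mathbb P(\xi\ge2-\eps)\le\sigma^2\le4w/a .
\]
We have $d_\beta^{(\eps)}(0,-3)^2=9+\lambda(\frac12-\sigma)^2$. Fix $w$ small enough in terms
of $\lambda$. Then, for some $c'=c'(\lambda)>0$,
\[
\dist\big(d_\beta^{(\eps)}(0,-3),F\big)=d_\alpha^{(\eps)}(0,-3)-d_\beta^{(\eps)}(0,-3)\ge c'\sigma .
\]
In view of \eqref{eq:gw-lower}, both left sides are at least a positive constant, depending
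only on $\lambda$, times $J_\xi\coloneqq\int_0^1\mathbb P(\xi\ge s)^{1/2}ds$.

It remains to choose $\xi$ with $\norm\xi_{L^p}=\delta$. For $p>2$ take $\xi=\delta$, so that
$J_\xi=\delta$. For $p<2$ let $\xi$ be $1$ with probability $\delta^p$ and $0$ otherwise, so
that $J_\xi=\delta^{p/2}$. For $p=2$ let $\mathbb P(\xi\ge s)=\min(1,h^2/s^2)$ for
$0<s\le1$, where $h\in(0,\delta]$ solves $h^2(1+2\log(1/h))=\delta^2$. Then
\[
J_\xi=h\,(1+\log(1/h))\ge\tfrac12\,\delta\sqrt{1+2\log(1/h)}\ge\tfrac14\,\Phi_2(\delta).\qedhere
\]
\end{proof}

\subsection{A cascade of square roots (proof of Theorem~\ref{thm:iter-sharp})}

It suffices to treat $m=2$. A \emph{configuration} is a finite measure space $O$ of labels,
together with bounded measurable initial positions $z^0_t:O\to\R^2$, for $t\in[0,1]$, such that
$|z^0_t-z^0_0|\le t$. We write $|A|$ for the mass of $A\subset O$. We run
Definition~\ref{def:iter} on the labels and omit $t$ from the notation. The iteration commutes
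with isometries and is unaffected by normalizing the mass. Put $\tau_j\coloneqq t^{2^{-j}}$.
The symbol $\asymp$ denotes two-sided bounds with positive constants independent of $t$ and
$\beps$.

\begin{lemma}\label{lm:cascade}
For every $j\ge0$ there are a configuration $O$ with two atoms $a^+,a^-$ of mass $1$, a box
$Q_j\subset(0,\infty)^{j+1}$, and $g>0$ with the following properties. They hold for all
sufficiently small $t\ge0$, uniformly in $\beps\in Q_j$.
\begin{enumerate}
\item[(i)] The map $\gamma^j$ takes finitely many values on $O$, and $d^j(a^+,a^-)\asymp\tau_j$.
\item[(ii)] For every label $b\ne a^\pm$, the vector $z^j(b)-z^j(a^-)$ has nonnegative
coordinates and norm at least $g$.
\item[(iii)] Let $\gamma_{s,\sigma}\coloneqq\mathcal N(s,\lambda\diag(\sigma^2,0))$. For
$(s,\sigma)$ in any fixed compact subset of $(0,\infty)^2\times(0,\infty)$,
\[
\dW{2}^2(\gamma^j(a^-),\gamma_{s,\sigma})-\dW{2}^2(\gamma^j(a^+),\gamma_{s,\sigma})\asymp\tau_j .
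\]
Here the constants and the threshold for $t$ may depend on the compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ take $O=\{a^+,a^-\}$, with $z^0(a^-)=(0,0)$, $z^0(a^+)=(t,0)$ and $Q_0=[1,2]$. The
two covariances agree, so $d^0(a^+,a^-)=t$ and the difference in (iii) is $2ts_1-t^2$.

Assume the lemma for $j$. Let $R$ bound all $|z^0_t|$, and also $\eps_0+\dots+\eps_j$ on
$Q_j$. Let $L$ be large. We write $\mathcal O(1)$ for quantities bounded independently of $L$,
$t$ and $\beps$. The new configuration is $O'=O\sqcup C\sqcup S$, where:
\begin{itemize}
\item $C$ is a copy of $O$, placed by the isometry $(z_1,z_2)\mapsto(z_1+2L,\,2L-z_2)$;
\item $S=[2L,4L]$ carries the uniform measure of mass $1$, and $z^0(u)=(u,L)$ for $u\in S$.
\end{itemize}
The new box is $Q_{j+1}=Q_j\times[3L,\frac72L]$.

\smallskip\noindent\emph{Step 1: stages $0,\dots,j$.}
The convex hulls of the three pieces are more than $R$ apart. By induction on the stage, each
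piece stays in its convex hull and evolves on its own. In particular $C$ remains the isometric
image of $O$, and $S$ stays on its segment. Round $i$ moves a label by at most $\eps_i$. So
every label moves by at most $R$ in total, and all covariances are $\mathcal O(1)$.

We claim that for $i\le j$, and for labels $u\in S$ at distance at least $(3i+1)R$ from the
endpoints,
\begin{equation}\label{eq:segment}
z^i(u)=(u,L),\qquad\Sigma^i(u)=\diag(\eps_i^2/3,\,0).
\end{equation}
This is clear for $i=0$. Assume it for $i-1$, and let $u$ be at distance at least $3iR$ from
the endpoints. Every $u'\in\Nb^i(u)$ has $|u'-u|\le2R$, and all such labels satisfy
\eqref{eq:segment} at stage $i-1$. Hence $\Nb^i(u)=[u-\eps_i,u+\eps_i]$ and $z^i(u)=(u,L)$.
The formula for $\Sigma^i$ follows at distance $(3i+1)R$. For large $L$, \eqref{eq:segment}
thus holds at stage $j$ on $[\frac52L,\frac72L]$.

\smallskip\noindent\emph{Step 2: the neighborhoods in round $j+1$.}
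Up to $\mathcal O(1)$, the distance $d^j$ is $0$ within $O$ and within $C$, at most $2L$
within $S$, $\sqrt8L$ between $O$ and $C$, and at most $\sqrt5L$ between $C$ and $S$. All these
pairs are therefore neighbors. For $b\in O$ and $u\in S$ we have
$d^j(b,u)=\sqrt{u^2+L^2}+\mathcal O(1)$. This is less than $3L$ if $u\le\frac52L$, and greater
than $\frac72L$ if $u\ge\frac72L$. In between, \eqref{eq:segment} gives
\[
h_b(u)\coloneqq d^j(b,u)^2=|(u,L)-z^j(b)|^2+\kappa_b,
\]
where $\kappa_b=\mathcal O(1)$ does not depend on $u$. So $4L\le h_b'\le8L$, and the equation
$h_b(u)=\eps_{j+1}^2$ has a unique solution $u_b\in(\frac52L,\frac72L)$. We conclude that
\[
\Nb^{j+1}(b)=O\cup C\cup[2L,u_b],\qquad\Nb^{j+1}(c)=O',\qquad
\Nb^{j+1}(u)=\{b\in O:u\le u_b\}\cup C\cup S,
\]
for $b\in O$, $c\in C$ and $u\in S$.

For $b\in O\setminus\{a^\pm\}$, property (ii) gives
\[
h_{a^-}(u)-h_b(u)=2\big\langle(u,L),\,z^j(b)-z^j(a^-)\big\rangle+\mathcal O(1)\ge2Lg+\mathcal O(1)\ge Lg .
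\]
Hence $u_b\ge u_{a^-}+g/8$. We now fix $L$, large enough for these estimates and for those in
Steps 3 and 4. From here on, constants in $\asymp$ and $\lesssim$ may depend on $L$. Property
(iii) gives $h_{a^-}-h_{a^+}\asymp\tau_j$ on $[\frac52L,\frac72L]$. So the interval
$E\coloneqq(u_{a^-},u_{a^+}]$ has mass $|E|\asymp\tau_j$. For small $t$ we also have
$u_{a^+}<u_b$ for all $b\in O\setminus\{a^\pm\}$. Consequently
\[
\Nb^{j+1}(u)=O'\ \text{ for }u\le u_{a^-},\qquad\Nb^{j+1}(u)=O'\setminus\{a^-\}\ \text{ for }u\in E .
\]

\smallskip\noindent\emph{Step 3: properties (i) and (iii).}
Let $\ell\coloneqq z^j_2-L$, where the subscript indicates the second coordinate. Then $\ell=0$
on $S$, and $\int_{O\cup C}\ell=0$ by the choice of $C$. So $z_2^{j+1}=L$ at every label whose
neighborhood contains $O\cup C$. This includes all of $\Nb^{j+1}(a^-)$. On $E$, in contrast,
\[
z^{j+1}_2-L=\frac{-\ell(a^-)}{|O'|-1}=\frac{L+\mathcal O(1)}{2|O|}\asymp1 .
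\]
Since $\Nb^{j+1}(a^+)=\Nb^{j+1}(a^-)\sqcup E$ and all positions are bounded, we obtain
\begin{gather*}
\Sigma^{j+1}(a^-)_{22}=0,\qquad\Sigma^{j+1}(a^+)_{22}\asymp\tau_j=\tau_{j+1}^2,\\
|z^{j+1}(a^+)-z^{j+1}(a^-)|+\norm{\Sigma^{j+1}(a^+)-\Sigma^{j+1}(a^-)}_{\mathrm{op}}\lesssim\tau_{j+1}^2 .
\end{gather*}
For $2\times2$ positive semi-definite matrices,
\[
\big|\sqrt{A_{22}}-\sqrt{B_{22}}\big|\le\dcov(A,B)\le\|A^{1/2}-B^{1/2}\|_F\le\sqrt{2\norm{A-B}_{\mathrm{op}}}.
\]
The first two inequalities follow from \eqref{eq:factor}. The last follows from
$\|A^{1/2}-B^{1/2}\|_{\mathrm{op}}^2\le\norm{A-B}_{\mathrm{op}}$ \cite[Chapter X]{Bha97}. Thus
$d^{j+1}(a^+,a^-)\asymp\tau_{j+1}$. By (i) at stage $j$ there are finitely many values $u_b$,
hence finitely many distinct neighborhoods. As $\gamma^{j+1}$ is determined by the
neighborhood, (i) follows.

Next, we have
\[
\dcov^2\big(A,\diag(0,\sigma^2)\big)=\tr A+\sigma^2-2\sigma\sqrt{A_{22}} .
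\]
With $\diag(0,\sigma^2)$ in place of $\diag(\sigma^2,0)$, the difference in (iii) at stage
$j+1$ is therefore $2\lambda\sigma\sqrt{\Sigma^{j+1}(a^+)_{22}}$, up to an error
$\lesssim\tau_{j+1}^2$. It is thus $\asymp\tau_{j+1}$ for small $t$. Exchanging the two
coordinates of the whole configuration gives (iii). This exchange does not affect (i) or (ii),
so we check (ii) in the present coordinates.

\smallskip\noindent\emph{Step 4: property (ii).}
Write $z^{j+1}(a^-)=(\mu,L)$. The set $O\cup C$ has mass at least $4$ and mean first coordinate
$L+\mathcal O(1)$. The set $S$ has mass $1$ and first coordinates in $[2L,4L]$. Hence
$L+\mathcal O(1)\le\mu\le\frac85L+\mathcal O(1)$. It follows that $z^j-(\mu,L)$ has both
coordinates negative on $O$. On $S$ its first coordinate is at least $L/4$ and its second
is $0$. Its integral over $\Nb^{j+1}(a^-)$ vanishes.

Let $b\in O'\setminus\{a^\pm\}$. By Step 2, $\Nb^{j+1}(b)$ arises from $\Nb^{j+1}(a^-)$ by
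removing a subset of $O$, possibly empty, and adding an interval of $S$ of length at least
$\min(g/8,L/2)$. So the integral of $z^j-(\mu,L)$ over $\Nb^{j+1}(b)$ has nonnegative
coordinates, and its first coordinate is bounded below by a positive constant. Dividing by
$|\Nb^{j+1}(b)|\le|O'|$ proves (ii), with a new constant $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter-sharp}]
Apply Lemma~\ref{lm:cascade} with $j=k$. Let $\beta_t$ be the normalized image of the measure
on $O$ under $z^0_t$, and put $\alpha=\beta_0$ and $Q=Q_k$. Then
$\dW{\infty}(\alpha,\beta_t)\le t$. Fix $\beps\in Q$. By (i) at $t=0$, the distance
$d^k_\alpha$ takes values almost everywhere in a finite set $F$ containing $0$. By (i) at
small $t>0$, the point of $F$ nearest to $d^k(a^+,a^-)$ is $0$. So \eqref{eq:gw-lower} gives
\[
\dgw(\G^\beps\alpha,\G^\beps\beta_t)\ge\frac{d^k(a^+,a^-)}{2|O|^2}\ge c\,t^{2^{-k}},
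\]
with $c>0$ independent of $\beps$.
\end{proof}

\subsection{A repeated radius (proof of Proposition~\ref{prop:common})}

\begin{proof}
We construct two atoms whose GT distance equals $\eps$ for a whole interval of radii $\eps$.
For $\sigma\ge\frac12$ put $\eps(\sigma)\coloneqq(1+\lambda(\sigma-\frac12)^2)^{1/2}$. On a
short interval $[\frac12,\frac12+\kappa]$, solve the smooth system
\[
\mu'=(\eps-\mu)\,g,\qquad M'=Mg,\qquad g\coloneqq\frac{2\sigma}{(\eps-\mu)^2-\sigma^2},
\]
with $\mu(\frac12)=-\frac12$ and $M(\frac12)=2$. Initially $g=\frac12$. Take $\kappa$ so small
that $g>0$ and $\eps<2$ throughout, and $3\lambda\kappa<2$. Let $\nu$ be the image of the
measure $M'(\sigma)\,d\sigma$ under the increasing map $\eps(\cdot)$. Let $\alpha$ and
$\beta_t$ be the normalizations of $\delta_{-1}+\delta_0+\nu$ and
$\delta_{-1-t}+\delta_0+\nu$. Put $I=(1,\eps(\frac12+\kappa))$.

The equations give $(M\mu)'=M'\eps$ and $(M(\sigma^2+\mu^2))'=M'\eps^2$. So for
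$\eps=\eps(\sigma)\in I$, the restriction of $\delta_{-1}+\delta_0+\nu$ to $B_\eps(0)$ has mass
$M$, mean $\mu$ and standard deviation $\sigma$. The local standard deviation at $-1$ is
$\frac12$. Hence $d^0_\alpha(-1,0)=\eps$, and the two atoms are neighbors in the first round.

Now let $0<t<\eps-1$. For $\beta_t$, the local standard deviation at $-1-t$ is $(1+t)/2$. By
\eqref{eq:gelbrich}, the one at $0$ is within $t$ of $\sigma$. Therefore
\[
d^0_{\beta_t}(-1-t,0)^2\ge1+2t+\lambda\big((\sigma-\tfrac12)^2-3\kappa t\big)>\eps^2,
\]
and the two atoms are not neighbors.

As $\kappa\to0$, the mass of $\nu$ tends to $0$ while all positions stay bounded. The following
estimates are uniform in $\eps$ and $t$. For $\alpha$, both atoms have $z^1=-\frac12+o(1)$ and
$\Sigma^1=o(1)$, so the mean of $d^1_\alpha$ is $o(1)$. For $\beta_t$, the left atom stays at
$-1-t$ and the right atom has $z^1\ge0$, so the mean of $d^1_{\beta_t}$ is at least
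$\frac12-o(1)$. Thus $\dgw\ge\frac14-o(1)$, which is at least $\frac15$ once $\kappa$ is
fixed small enough.
\end{proof}

\end{document}
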